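\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}

\title{A sharp memory threshold for the delay in\\ heterogeneous service systems with sparse feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ parallel FIFO servers whose rates sum to $n$ and are unknown to the dispatcher. Jobs arrive as a Poisson process of rate $\lambda n$, with $0<\lambda<1$, and have unit-mean exponential sizes that are not observed before dispatching. The dispatcher has $\kappa n$ bits of memory, and receives on average at most $\rho n$ bits of feedback per unit of time, where $\kappa>0$ and $0<\rho\le1$.

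We show that, for all $n$ large enough, the least mean delay that can be guaranteed for all rate vectors is, up to factors that depend only on $\lambda$,
\[
\frac{\big((\kappa^*-\kappa)^+\big)^3}{\rho}+\ln\Big(2+\frac{1}{|\kappa-\kappa^*|+\rho}\Big),
\qquad\text{where }\ \kappa^*=\log_2\frac1{1-\lambda}.
\]
Thus, as the feedback rate vanishes, the optimal delay grows like $1/\rho$ below $\kappa^*$ bits per server, grows like $\ln(1/\rho)$ at $\kappa^*$, and stays bounded above $\kappa^*$. For $\lambda\ge1/2$ and $\kappa<\kappa^*$, the coefficient of $1/\rho$ is within absolute constant factors of $2^{-\kappa}\big(1-(1-\lambda)2^{\kappa}\big)^3$. The lower bounds need no symmetry assumption, and allow the feedback to depend on the whole history of the system. The matching policies use a non-explicit code for the rate vector, and put yes/no questions about the rates to single servers or to groups of servers.
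\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The machines in a large service system rarely run at the same speed. A dispatcher that ignores this will overload the slow ones, so it needs information about the servers, and there are two places to get it. It can keep the information in its own memory, or it can obtain it from the servers again and again.

Gamarnik, Tsitsiklis, and Zubeldia \cite{GTZ} showed that, for stability, very little of either resource is needed. In the Markovian setting, $\lceil\log_2n\rceil$ bits of memory and any positive message rate stabilize $n$ servers with arbitrary rates, at any load below capacity. Their policy sends long runs of jobs to one server, and they conjectured that a large delay is unavoidable: the mean delay of a policy should be at least of the order of the reciprocal of its message rate per server.

Such a bound can only hold if memory is limited, since a dispatcher that can store the rates needs to ask for them only once. This raises a basic design question. How much memory does it take to replace communication, and what does a smaller memory buy? In this paper we measure both resources in bits, and determine the order of the optimal delay as a function of the two.

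\subsection{Previous work}

For identical servers, the resources needed for a vanishing queueing delay are studied in \cite{GTZpos,GTZneg}. For heterogeneous servers, stability at every load below capacity is obtained in \cite{SP,Atar} with a message rate proportional to the arrival rate, and in \cite{GTZ} with an arbitrarily small one. It is also shown in \cite{GTZ} that no weakly symmetric policy has this property with $o(\log n)$ bits and $o(n^2)$ messages per unit of time. The lower bounds in \cite{GTZ,GTZneg} rely on symmetry, and concern memories of $O(\log n)$ bits.

Several policies use a larger memory to perform well with little communication. Those in \cite{LSQ,ZSW,MK} maintain an estimate of every queue. Luo and Zubeldia \cite{LZ} store a subset of the servers and, for suitable parameters, obtain heavy-traffic delay optimality with an arbitrarily small message rate. Policies that learn unknown service rates are studied in \cite{CJWS,vK}. These works do not determine how much memory is necessary.

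Closer to our model is that of Xu and Zhong \cite{XZ}, in which an encoder that sees all queues communicates over a noisy channel with a scheduler that has finite memory. Their results concern the capacity region, not the delay. A tradeoff between memory and choice for balls and bins is established in \cite{AGL}.

Our threshold has a counterpart in information theory. Describing an exponential random variable of mean one from below, with mean error $s$, takes $\log_2(1/s)$ bits per sample. This is due to Verd\'u \cite{Verdu}; see also \cite{EOZ}. Our code is built on the test channel for that problem. Rate-distortion bounds on control overhead go back to Gallager \cite{Gallager}, and cutting time into windows that are linked only through the memory is standard in time-space tradeoffs \cite{BC}.

\subsection{Our contribution}

We consider Poisson arrivals, exponential job sizes that are hidden from the dispatcher, a fixed load $\lambda$, and a large number of servers. Let $\kappa$ be the number of memory bits per server, let $\rho\le1$ be the number of feedback bits per server and unit of time, and let $\kappa^*=\log_2(1/(1-\lambda))$. Theorem~\ref{thm:main} gives the optimal worst-case delay for every $\kappa>0$ and $\rho\in(0,1]$, up to factors that depend only on $\lambda$. There are three regimes.

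\begin{itemize}
\item[a)] If $\kappa<\kappa^*$, the optimal delay is of order $(\kappa^*-\kappa)^3/\rho$ as $\rho\to0$. A lower bound of order $1/\rho$ holds for all but an exponentially small fraction of the rate vectors.
\item[b)] If $\kappa=\kappa^*$, the optimal delay is of order $\ln(1/\rho)$ as $\rho\to0$.
\item[c)] If $\kappa>\kappa^*$, a delay of order $\ln(2+1/(\kappa-\kappa^*))$ is achievable with no feedback after the first arrival, and this order is optimal as $\rho\to0$.
\end{itemize}

In particular, when communication is counted in bits, the conjecture of \cite{GTZ} holds for every $\kappa<\kappa^*$, with no symmetry assumption, and fails for every $\kappa\ge\kappa^*$. The threshold is about $3.3$ bits per server at load $0.9$, and about $6.6$ bits at load $0.99$.

\begin{remark}
For $\lambda\ge1/2$, we determine the coefficient of $1/\rho$ up to constants that do not depend on the load. For $\kappa\le\kappa^*-1$ it is of order $2^{-\kappa}$. In this range, up to a bounded factor, each additional bit of memory per server is worth as much as a doubling of the feedback rate.
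\end{remark}

\section{Model and main results}

We first describe the system and three policies for it. We then define a general class of policies, and show that none of them does better by more than a constant factor.

\subsection{Modeling assumptions}

There are $n$ servers, each with its own infinite FIFO queue, initially empty. As in \cite{GTZ}, the vector of service rates belongs to
\[
\Sigma_n\triangleq\Big\{\mu\in(0,\infty)^n:\ \sum_{i=1}^n\mu_i=n\Big\},
\]
and each server knows its own rate. The \emph{volume} of a subset of $\Sigma_n$ is its probability under the uniform distribution on $\Sigma_n$.

Jobs arrive at the times $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda n$. Their sizes $W_1,W_2,\dots$ are i.i.d.\ exponential with mean one, and independent of the arrivals. The dispatcher sends job $k$ at once to a server $I_k$, without seeing $W_k$. If $D_k$ is the time that job $k$ spends in the system, the \textbf{delay} of a policy is
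\[
d(\mu)\triangleq\limsup_{m\to\infty}\frac1m\sum_{k=1}^m\E[D_k].
\]

A policy may depend on $n$ and $\lambda$, but the dispatcher learns about $\mu$ only through feedback. Its \textbf{memory} is the number of bits that it carries from one arrival to the next, including all counters. If $\ell_k$ is the number of bits that it receives at the $k$-th arrival, its \textbf{feedback rate} is
\[
R(\mu)\triangleq\limsup_{t\to\infty}\frac1{nt}\,\E\Big[\sum_{k:\,T_k\le t}\ell_k\Big].
\]
The answer to a yes/no question counts as one bit; other kinds of feedback are treated in Subsection~\ref{sec:class}. As in \cite{GTZ,GTZneg}, we do not charge for instantaneous computation, or for the description of the policy. We also do not charge for communication from the dispatcher to the servers.

Throughout, we write
\begin{equation}\label{eq:notation}
\eps\triangleq1-\lambda,\qquad \kappa^*\triangleq\log_2\frac1\eps,\qquad
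\Phi(\kappa)\triangleq2^{-\kappa}\big((1-\eps2^{\kappa})^+\big)^3 .
\end{equation}
The symbols $c_\lambda$ and $C_\lambda$ denote positive constants that depend only on $\lambda$, and may change from line to line.

\subsection{Policies that store a compressed rate vector}

A fixed vector of routing probabilities $\pi$ is stable when $\mu_i>\lambda n\pi_i$ for all $i$, and these rate vectors have volume $\eps^{n-1}$. This suggests that about $n\kappa^*$ bits are needed to name a stable routing vector. Our policies store as much of such a description as they can, and repeatedly fetch the rest.

\subsubsection{Policy description}

At the first arrival, the dispatcher asks for the rounded rates $x_i\triangleq\lfloor n\mu_i\rfloor/n$. This one-time cost does not affect $R(\mu)$. It selects a vector $p\le x$ from a fixed codebook, and stores the index of $p$ in place of $x$. It then sends job $k$ to server $i$ with probability
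\begin{equation}\label{eq:routing}
\frac{p_i+b_i(k)}{\Lambda},\qquad\text{where }\ \Lambda\triangleq\sum_{j=1}^n\big(p_j+b_j(k)\big).
\end{equation}
The \emph{boosts} $b_i(k)\ge0$ are periodic in $k$, and their sum over $i$ is constant. We use three kinds of boosts. Their parameters are specified in Appendix~\ref{app:upper}.

\begin{enumerate}
\item \textbf{Static policy} (for $\kappa>\kappa^*$). There are no boosts and no further questions.
\item \textbf{Sweeping policy} (for $\kappa$ well below $\kappa^*$). The dispatcher visits the servers in cyclic order, and boosts one at a time. At each visit it asks whether the server is owed another turn. In the long run, server $i$ receives turns in proportion to a rounded value of $x_i-p_i$.
\item \textbf{Paging policy} (for $\kappa$ slightly below $\kappa^*$). Only a small boost is needed, and most servers can absorb it. The dispatcher forms large groups of servers and, as in group testing \cite{Dorfman}, asks each group whether any member lacks the spare capacity. It stores only a part (a \emph{page}) of the list of groups that answered no, boosts those groups for a while, and then fetches the next page.
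\end{enumerate}

\subsubsection{Main result}

\begin{theorem}[Achievable delay]\label{thm:upper}
Fix $\lambda\in(0,1)$, $\kappa>0$, and $\rho\in(0,1]$. The following hold for all $n$ large enough.
\begin{itemize}
\item[(a)] If $\kappa>\kappa^*$, there is a policy with at most $\kappa n$ bits of memory and no feedback after the first arrival such that, for all $\mu\in\Sigma_n$,
\[
d(\mu)\le C_\lambda\ln\Big(2+\frac1{\kappa-\kappa^*}\Big).
\]
\item[(b)] If $\kappa<\kappa^*$, there is a policy with at most $\kappa n$ bits of memory such that, for all $\mu\in\Sigma_n$, we have $R(\mu)\le\rho$ and
\[
d(\mu)\le K\,\frac{\Phi(\kappa)}{\rho}+C_\lambda\ln\Big(2+\frac1{\kappa^*-\kappa}\Big).
\]
The constant $K$ depends only on $\min\{\lambda,1/2\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The cube in $\Phi$ has a simple explanation. Suppose that the memory is short by $\eta$ bits per server. The paging policy overloads a fraction of order $\eta$ of the servers, by an amount of order $\eta$. The overload lasts for the time that it takes to fetch the missing bits, which is of order $\eta/\rho$.

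\begin{remark}
With $p=0$, the sweeping policy needs only $O(\log n)$ bits of memory, and has delay at most $C_\lambda/\rho$ (Subsection~\ref{sec:sweep}). By Theorem~\ref{thm:lower} below, at a fixed load, increasing the memory from $O(\log n)$ bits to $\kappa^*n/2$ bits gains at most a constant factor.
\end{remark}

\subsection{A general class of dispatching policies}\label{sec:class}

For the lower bounds, we let the feedback come from an observer who knows the rates and the entire past. Let $U_1,U_2,\dots$ and $U'$ be independent uniform random variables on $[0,1]$, independent of the arrivals and the job sizes. A \textbf{policy with $c$ bits of memory} has a set of at most $2^c$ memory states, an initial state $M_0$, and a countable set $\mathcal Y$ of reports. At the $k$-th arrival, the following happens.

\begin{enumerate}
\item The dispatcher receives a report
\[
Y_k=g_k\big(\mu,\ (T_j,U_j)_{j\le k},\ (W_j)_{j<k},\ U'\big)\in\mathcal Y .
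\]
\item It is charged $\ell_k=\ell(Y_k\mid M_{k-1},U_k)$ bits. The length function $\ell$ takes values in $[0,\infty]$, and satisfies Kraft's inequality:
\begin{equation}\label{eq:kraft}
\sum_{y\in\mathcal Y}2^{-\ell(y\mid m,u)}\le1\qquad\text{for all }m\text{ and }u.
\end{equation}
\item It chooses the destination and the new memory state as $(I_k,M_k)=f(M_{k-1},Y_k,U_k)$.
\end{enumerate}
The functions $g_k$, $\ell$, and $f$ are measurable, and otherwise arbitrary.

\begin{remark}
The answer strings of an adaptive sequence of yes/no questions form a prefix-free set, so our three policies belong to this class.

The class also covers messages initiated by the servers, whose timing carries information. Suppose that each message has $b$ bits, including the identity of the sender, and that there are on average at most $\alpha$ messages per server and unit of time. Let $Y_k$ be the list of messages since the previous arrival, and encode their number using the geometric distribution with mean $\alpha/\lambda$. This gives $R(\mu)\le\alpha\big(b+\log_2(e(1+\lambda/\alpha))\big)$. Hence, the policies in the framework of \cite{GTZ}, symmetric or not, are covered if their messages have bounded length and they do not use the size of the arriving job. We make no claim about messages that carry unboundedly many bits at unit cost.
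\end{remark}

\subsection{Delay of resource constrained policies}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\lambda\in(0,1)$, and consider the policies of Subsection~\ref{sec:class}.
\begin{itemize}
\item[(a)] Fix $\kappa\ge0$ and $\delta>0$ with $\kappa+\delta<\kappa^*$. For all $n$ large enough, for every policy with at most $\kappa n$ bits of memory, and for every $\rho>0$, the set
\[
\Big\{\mu\in\Sigma_n:\ R(\mu)\le\rho\ \text{ and }\ d(\mu)\le\frac{\Phi(\kappa+\delta)}{19\rho}\Big\}
\]
has volume at most $2^{-\delta n}$.
\item[(b)] Fix $\omega>0$. For all $n$ large enough, every policy with at most $(\kappa^*+\omega)n$ bits of memory and with $\sup_\mu R(\mu)\le\omega$ satisfies
\[
\sup_{\mu\in\Sigma_n}d(\mu)\ge c_\lambda\ln\Big(2+\frac1\omega\Big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. During a window of length $L$, the dispatcher has only about $\kappa+\rho L$ bits per server with which to match its traffic to the rates. Below the threshold, this forces it to overload some servers. Near the threshold, it forces many servers to run close to their capacity, and the feedback is too sparse to correct the random fluctuations of their queues.

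\begin{remark}
In part (a), the required size of $n$ does not depend on $\rho$. Letting $\rho\to0$, we see that the rate vectors with $R(\mu)=0$ and $d(\mu)<\infty$ have volume at most $2^{-\delta n}$. In view of Theorem~\ref{thm:upper}(a), $\kappa^*$ is also the threshold for finite delay at zero feedback rate.
\end{remark}

\begin{remark}
Part (a) does not rely on very slow servers. The set $\Sigma_n\cap[1/2,3/2]^n$ has volume $e^{-n+o(n)}$, which exceeds $2^{-3n/2}$ for large $n$. Hence, knowing in advance that all rates lie between $1/2$ and $3/2$ lowers the threshold by at most $3/2$ bits per server.
\end{remark}

\subsection{Delay versus resources tradeoff}

Let $D_n^*(\kappa,\rho)$ be the infimum of $\sup_{\mu}d(\mu)$ over all policies of Subsection~\ref{sec:class} with at most $\kappa n$ bits of memory and with $\sup_\mu R(\mu)\le\rho$.

\begin{theorem}[Optimal delay]\label{thm:main}
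Fix $\lambda\in(0,1)$, $\kappa>0$, and $\rho\in(0,1]$, and let
\[
\Psi(\kappa,\rho)\triangleq\frac{\big((\kappa^*-\kappa)^+\big)^3}{\rho}+\ln\Big(2+\frac1{|\kappa-\kappa^*|+\rho}\Big).
\]
Then, for all $n$ large enough,
\[
c_\lambda\Psi(\kappa,\rho)\le D_n^*(\kappa,\rho)\le C_\lambda\Psi(\kappa,\rho).
\]
Moreover, there is an absolute constant $K$ such that, for all $\lambda\in[1/2,1)$ and $\kappa\in(0,\kappa^*)$,
\[
\frac{\Phi(\kappa)}{20}\le\liminf_{\rho\to0}\liminf_{n\to\infty}\rho D_n^*(\kappa,\rho)\le\limsup_{\rho\to0}\limsup_{n\to\infty}\rho D_n^*(\kappa,\rho)\le K\Phi(\kappa).
\]
\end{theorem}

Appendix~\ref{app:main} derives this from the previous two theorems. Table~\ref{tab:regimes} lists the three regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Bits per server & Order of the optimal delay & Attained by\\
\hline
$\kappa<\kappa^*$ & $(\kappa^*-\kappa)^3/\rho$ & sweeping or paging policy\\
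$\kappa=\kappa^*$ & $\ln(1/\rho)$ & paging policy\\
$\kappa>\kappa^*$ & $\ln\big(2+1/(\kappa-\kappa^*)\big)$ & static policy\\
\hline
\end{tabular}
\caption{The optimal delay at a fixed load, when $n\to\infty$ and then $\rho\to0$.}
\label{tab:regimes}
\end{table}

\section{Conclusions and future work}

For large Markovian systems with unknown service rates, we found the order of the optimal delay as a function of the memory and of the feedback rate, both counted in bits. A logarithmic memory suffices for stability. A delay that stays bounded as the feedback vanishes takes a linear memory, and the threshold is exactly $\log_2(1/(1-\lambda))$ bits per server.

Several questions remain open.
\begin{itemize}
\item[(i)] Our codebook is obtained by random selection, and has exponential size. Can the threshold be reached with efficient encoding and routing?
\item[(ii)] The paging policy receives one bit from a whole group. If each server that lacks spare capacity must instead identify itself, the feedback of this policy grows by a factor that is logarithmic in $1/(\kappa^*-\kappa)$. Is that loss necessary when answers cannot be aggregated?
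\item[(iii)] How does the tradeoff change when job sizes are visible or not exponential, or when the rates drift over time?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first construct the codebook, and bound the delay of any routing rule of the form \eqref{eq:routing}. We then treat the three policies in turn. Let $\mathcal X_n$ be the set of possible rounded rate vectors. Note that $|\mathcal X_n|\le(n^2+1)^n$, and that $n-1\le\sum_ix_i\le n$ for all $x\in\mathcal X_n$. All $o(n)$ terms below are uniform over $x$, with the other parameters held fixed.

\subsection{Compressing the rate vector}

The following lemma combines the usual random covering argument with the test channel for the exponential source \cite{Verdu}. We need it for every rate vector, and we need control over the small entries of the error $x-p$.

\begin{lemma}\label{lem:code}
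Fix $\gamma\in(0,1]$ and $0<s_0\le s_1<1$, with $\ln(s_1/s_0)\le(1-s_1)^2/8$. There is a codebook of at most $s_1^{-n}e^{o(n)}$ pairs $(p,S)$, where $p\in\mathbb R_+^n$ and $S\subset\{1,\dots,n\}$, with the following property. For every $x\in\mathcal X_n$, it contains a pair for which $z\triangleq x-p$ satisfies:
\begin{itemize}
\item[(i)] $z\ge0$ and $\sum_iz_i\le s_1n+o(n)$;
\item[(ii)] either $\sum_iz_i\le s_0n+o(n)$, or $|S|\ge(1-s_1)n/2-o(n)$;
\item[(iii)] $|\{i\in S:z_i<t\}|\le tn/s_0+o(n)$, uniformly in $t>0$;
\item[(iv)] $\displaystyle\sum_{i:\,p_i>0}\frac{p_i}{z_i+\gamma p_i}\le\frac n{s_0}\ln\frac{2e}\gamma+o(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_i'=\min\{x_i,\lceil n^{1/4}\rceil\}$ and $x''=x-x'$. The vector $x''$ has at most $n^{3/4}$ nonzero entries, all multiples of $1/n$, so it takes $e^{o(n)}$ values. We will store it exactly. Let $\bar x=\frac1n\sum_ix_i'\le1$.

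For $a\ge0$, let $E_1,\dots,E_n$ be i.i.d.\ exponential with rate $a$ (infinite if $a=0$), and set
\[
z_i=\min\{x_i',E_i\},\qquad p'=x'-z,\qquad p=p'+x'',\qquad S=\{i:p_i'>0\}.
\]
Define the continuous functions
\[
\zeta(a)=\frac1n\sum_i\int_0^{x_i'}e^{-at}\,dt,\qquad F(a)=\ln(1+a)+\bar x-(1+a)\zeta(a).
\]
Then $\E\sum_iz_i=n\zeta(a)$, $\E|S|=na\zeta(a)$, and $F(0)=0$.

\medskip\noindent\emph{Choice of $a$.}
Let $a$ be the smallest nonnegative number such that $\zeta(a)\le s_0$ or $F(a)\ge\ln(1/s_1)$. Since $\zeta(1/s_0)\le s_0$, we have $a\le1/s_0$. By continuity, $F(a)\le\ln(1/s_1)$.

Suppose that $\zeta(a)>s_0$. With $y=(1+a)\zeta(a)$ and $\psi(y)=y-1-\ln y\ge0$, we then have
\[
\ln\frac1{s_1}=F(a)\le\ln\frac1{\zeta(a)}-\psi(y).
\]
It follows that $\zeta(a)\le s_1$, and that $\psi(y)\le\ln(s_1/s_0)\le(1-s_1)^2/8$. Since $\psi(y)\ge(1-y)^2/2$ for $y\le1$, we get $y\ge(1+s_1)/2$, and so $a\zeta(a)=y-\zeta(a)\ge(1-s_1)/2$. In all cases,
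\begin{equation}\label{eq:choice}
F(a)\le\ln\frac1{s_1},\qquad\zeta(a)\le s_1,\qquad\text{and either }\ \zeta(a)\le s_0\ \text{ or }\ a\zeta(a)\ge\frac{1-s_1}2 .
\end{equation}
Now round $a$ down to a multiple of $1/n$. Since $|\zeta'|=O(\sqrt n)$, the inequalities in \eqref{eq:choice} remain true up to $o(1)$. Only $O(n)$ values of $a$ can occur.

\medskip\noindent\emph{The random pair has the required properties.}
Each term in (iv) is at most $1/\gamma$, so the servers with $x_i''>0$ contribute $o(n)$. For any other server, the term is zero if $ax_i=0$, and is otherwise at most $x_i/(E_i+\gamma x_i)$. Splitting according to whether $E_i\le1/a$, we see that its mean is at most
\[
ax_i\ln\Big(1+\frac1{\gamma ax_i}\Big)+ax_i .
\]
This is an increasing concave function of $ax_i$, and the average of the $ax_i$ is at most $1/s_0$. Hence the means add up to at most $(n/s_0)(1+\ln(1+s_0/\gamma))\le(n/s_0)\ln(2e/\gamma)$.

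The sum in (iv), $\sum_iz_i$, and $|S|$ are sums of independent terms, and have variance $O(n^{3/2})$. By Chebyshev's inequality, they are within $n^{4/5}$ of their means with probability $1-o(1)$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that an empirical distribution function based on $n$ samples is uniformly within $u$ of the true one, except with probability at most $2e^{-2nu^2}$. Thus, with probability $1-o(1)$, we have $|\{i:E_i<t\}|\le atn+n^{4/5}$ for all $t$. Since $z_i=E_i$ for $i\in S$, this gives (iii).

Let $\mathcal A(x)$ be the set of values of $p'$ for which (i)--(iv) hold and $\sum_iz_i\ge n\zeta(a)-n^{4/5}$. We have shown that $\PP(p'\in\mathcal A(x))\ge1/2$ for large $n$.

\medskip\noindent\emph{Covering.}
Let $\Pi_a$ be the law of $n$ i.i.d.\ variables, each equal to zero with probability $1/(1+a)$, and otherwise exponential with mean one. This law depends on $x$ only through $a$. The variable $p_i'$ has an atom of mass $e^{-ax_i'}$ at zero, and density $ae^{-a(x_i'-t)}$ at $t\in(0,x_i')$. Therefore, on $\{0\le p'\le x'\}$, the density of $p'$ with respect to $\Pi_a$ is
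\[
\prod_i(1+a)e^{p_i'-az_i}=\exp\Big(n\ln(1+a)+n\bar x-(1+a)\sum_iz_i\Big).
\]
On $\mathcal A(x)$, this is at most $e^{nF(a)+o(n)}\le s_1^{-n}e^{o(n)}$. Thus $\Pi_a(\mathcal A(x))\ge\theta_n$, for some $\theta_n=s_1^ne^{-o(n)}$ that does not depend on $x$.

For each possible $a$, draw $\lceil(1+\ln|\mathcal X_n|)/\theta_n\rceil$ independent samples from $\Pi_a$. By a union bound, with positive probability every set $\mathcal A(x)$ contains a sample. Fix such samples. The codebook consists of the pairs $(p'+x'',\{i:p_i'>0\})$, over all samples $p'$ and all values of $x''$.
\end{proof}

\subsection{Delay under a fixed schedule}

The next lemma applies Kingman's martingale bound \cite{Kingman} to traffic that satisfies a linear envelope, in the sense of \cite{Cruz}.

\begin{lemma}\label{lem:queue}
Suppose that jobs are routed independently according to \eqref{eq:routing}, with deterministic boosts, and that $\Lambda\ge(\lambda+\gamma)n$ for some $\gamma\in(0,\eps]$. Suppose that $\nu_i\in[0,\mu_i]$ and $\beta_i\ge0$ satisfy
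\[
\sum_{k\in\cK}\big(p_i+b_i(k)\big)\le\nu_i|\cK|+\beta_i
\]
for every server $i$ and every finite interval $\cK$ of job indices. Then
\[
d(\mu)\le\frac2{\lambda^2n^2}\sum_i\beta_i+\frac3{\lambda^2n}\sum_i\frac{\nu_i}{\mu_i-\nu_i+\gamma\nu_i}.
\]
\end{lemma}

\begin{proof}
Fix a server $i$, and let $\pi_i(k)=\PP(I_k=i)$. Set
\[
\gamma_i=1-\frac{(1-\gamma)\nu_i}{\mu_i}\in(0,1],\qquad B_i=\frac{\beta_i}{\lambda n},\qquad y=\frac{\mu_i}{\lambda n}\le\frac1\lambda,\qquad u=\frac{\lambda\gamma_i}2\le\frac12 .
\]
Since $\lambda+\gamma\le1$, we have $\lambda n/\Lambda\le1-\gamma$, and so
\begin{equation}\label{eq:envelope}
\sum_{k\in\cK}\pi_i(k)\le(1-\gamma_i)y|\cK|+B_i .
\end{equation}
The variables $\xi_k=W_k\mathbf 1\{I_k=i\}-\mu_i(T_{k+1}-T_k)$ are independent, and
\[
\ln\E\big[e^{u\xi_k}\big]=\ln\Big(1+\frac{u\pi_i(k)}{1-u}\Big)-\ln(1+uy)\le\frac{u\pi_i(k)}{1-u}-\frac{uy}{1+\gamma_i/2}.
\]
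We have $(1-\gamma_i)(1+\gamma_i/2)\le1-\gamma_i/2\le1-u$. Together with \eqref{eq:envelope}, this gives $\sum_{k\in\cK}\ln\E[e^{u\xi_k}]\le2uB_i$ for every interval $\cK$.

The workload at server $i$ just before time $T_k$ is $\max_{0\le m<k}\sum_{j=k-m}^{k-1}\xi_j$. Apply Doob's inequality to the mean-one martingale $\prod_{j=k-m}^{k-1}\big(e^{u\xi_j}/\E[e^{u\xi_j}]\big)$, indexed by $m$. It shows that this workload exceeds $2B_i+t$ with probability at most $e^{-ut}$, so its mean is at most $2B_i+1/u$. Since $I_k$ and $W_k$ are independent of the workloads,
\[
\E[D_k]\le\sum_i\frac{\pi_i(k)}{\mu_i}\Big(2B_i+\frac3{\lambda\gamma_i}\Big).
\]
By \eqref{eq:envelope}, the long-run average of $\pi_i(k)$ is at most $\nu_i/(\lambda n)$. The result follows from $\nu_i\le\mu_i$ and $\mu_i\gamma_i=\mu_i-\nu_i+\gamma\nu_i$.
\end{proof}

\subsection{The static policy}

Suppose that the pair given by Lemma~\ref{lem:code} satisfies $\sum_iz_i\le(\eps-2\gamma)n+o(n)$, with $\gamma\le\eps$. Then $\Lambda=\sum_ip_i\ge(\lambda+\gamma)n$ for large $n$. Lemma~\ref{lem:queue} with $\nu_i=p_i$ and $\beta_i=0$, followed by property (iv), gives
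\begin{equation}\label{eq:static}
d(\mu)\le\frac3{\lambda^2s_0}\ln\frac{2e}\gamma+o(1).
\end{equation}

To prove part (a) of the theorem, let $\omega=\min\{\kappa-\kappa^*,1\}$, and take
\[
s_0=s_1=\eps2^{-\omega/2},\qquad\gamma=\frac{\eps-s_1}2\ge\frac{\eps\omega}8 .
\]
The codeword occupies $(\kappa^*+\omega/2)n+o(n)\le\kappa n$ bits. By property (i), the bound \eqref{eq:static} applies, and part (a) follows.

\medskip
For the rest of this appendix, let $0<\kappa<\kappa^*$, and write
\[
r=2^{-\kappa},\qquad\eta=1-\frac\eps r,\qquad\sigma=\frac14\min\Big\{\lambda,\frac12\Big\},\qquad\eta_0=\frac{\sigma^2}{132}.
\]
Thus $\Phi(\kappa)=r\eta^3$. Since $\eta=1-2^{-(\kappa^*-\kappa)}$, we also have
\begin{equation}\label{eq:eta}
c_\lambda(\kappa^*-\kappa)\le\eta\le\kappa^*-\kappa .
\end{equation}
We use the sweeping policy if $\eta>\eta_0$, and the paging policy otherwise.

\subsection{The sweeping policy}\label{sec:sweep}

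\emph{Parameters.}
If $r<1/2$, take $p$ from Lemma~\ref{lem:code} with $s_0=s_1=2r$, which uses $(\kappa-1)n+o(n)$ bits. If $r\ge1/2$, take $p=0$. In both cases, $z=x-p$ satisfies $\sum_iz_i\le3rn$ for large $n$. Let
\[
Q=\Big\lceil\frac4\eps\Big\rceil,\qquad y_i=\frac1Q\Big\lfloor\frac{Qz_i}r\Big\rfloor,\qquad y_\Sigma=\sum_iy_i\le3n,\qquad\gamma=\frac\eps2 .
\]
The total boost will be $ry_\Sigma$, so that $\Lambda\ge n-1-n/Q\ge(\lambda+\gamma)n$ for large $n$. If $y_\Sigma=0$, no questions are needed, and Lemma~\ref{lem:queue} gives $d(\mu)\le6/(\lambda^2\eps)$. Otherwise $y_\Sigma\ge1/Q$, and we set $N=\lceil(y_\Sigma+n)/(\rho y_\Sigma)\rceil$.

The schedule runs in rounds, and uses regular sequences as in \cite{Hajek}. In round $t$, the servers are visited in order, and server $i$ receives $\lfloor ty_i\rfloor-\lfloor(t-1)y_i\rfloor$ consecutive \emph{turns}. A turn lasts for $N$ jobs. During it, that server has boost $ry_\Sigma$, and all other boosts are zero. The schedule repeats every $Q$ rounds, and each period has $Qy_\Sigma$ turns.

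\medskip\noindent\emph{Resources.}
Besides the codeword, the dispatcher stores $y_\Sigma$, the round number modulo $Q$, the current server, the number of turns that this server has had in the round, and a job counter. These take $O(\log n)$ bits, so the total is at most $\kappa n$ for large $n$.

When a turn ends, the dispatcher asks the current server whether it is owed another turn in this round. It moves on to the next server after each negative answer. A period has $Qy_\Sigma$ positive answers, $Qn$ negative answers, and $Qy_\Sigma N$ jobs. There are thus at most $\rho$ questions per job, and $R(\mu)\le\lambda\rho\le\rho$.

\medskip\noindent\emph{Delay.}
Consider an interval $\cK$ of jobs, and let $l$ be the number of rounds strictly between those of its first and last jobs. These rounds contain at least $ly_\Sigma-n$ turns, so $l\le(|\cK|/N+n)/y_\Sigma$. At most $(l+2)y_i+1$ turns of server $i$ meet $\cK$. Hence Lemma~\ref{lem:queue} applies with
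\[
\nu_i=p_i+ry_i\le\mu_i,\qquad\beta_i=ry_\Sigma N\Big(\frac{ny_i}{y_\Sigma}+2y_i+1\Big).
\]
Since $y_\Sigma N\le7n/\rho$, we have $\sum_i\beta_i\le56rn^2/\rho$, and so
\[
d(\mu)\le\frac{112\,r}{\lambda^2\rho}+\frac6{\lambda^2\eps}.
\]
If $\eta>\eta_0$, then $r\le\Phi(\kappa)/\eta_0^3$, and part (b) follows. The same argument with $r=1$ and $p=0$ gives delay at most $C_\lambda/\rho$ with $O(\log n)$ bits.

\subsection{The paging policy}

\emph{Parameters.}
Suppose that $\eta\le\eta_0$. Apply Lemma~\ref{lem:code} with
\[
\gamma=\eta r=r-\eps,\qquad s_1=r+\gamma,\qquad s_0=r-3\gamma=\eps-2\gamma .
\]
We have $\gamma\le\eps$, $s_0\ge r/2$, and $1-s_1=\lambda-2\gamma\ge3\sigma$. The hypothesis of the lemma holds, because $\ln(s_1/s_0)\le5\eta\le\sigma^2$. Since $\log_2(1+\eta)\ge\eta$, the codeword occupies at most $(\kappa-\eta)n+o(n)$ bits.

If the first alternative in property (ii) holds, the dispatcher records this in one bit and uses the static policy. By \eqref{eq:static}, its delay is at most $C_\lambda\ln(2/\eta)$. Otherwise, for large $n$,
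\begin{equation}\label{eq:paging}
|S|\ge\sigma n\qquad\text{and}\qquad\sum_ip_i\ge(\lambda-2\gamma)n-o(n).
\end{equation}
In this case, set
\[
b=\frac{16\gamma}\sigma,\qquad g=\Big\lfloor\frac{\sigma^2}{66\eta}\Big\rfloor\ge\frac{\sigma^2}{132\eta},\qquad G=\Big\lfloor\frac{\sigma n}g\Big\rfloor\le\frac{132\eta n}\sigma .
\]
Split the first $Gg$ members of $S$ into $G$ groups of size $g$. Call a group \emph{clear} if all of its members have $z_i\ge b$. One yes/no question reveals whether a group is clear. By property (iii), for large $n$ at most $33\eta n/\sigma\le\sigma n/(2g)$ members of $S$ have $z_i<b$. So at least $\sigma n/(2g)-1$ groups are clear.

Let $H_2$ be the binary entropy function. Fix an integer $J\ge2$, depending only on $\sigma$, with $H_2(1/J)\le\sigma/264$, and let $m=\lceil\sigma n/(4gJ)\rceil$. For large $n$ there are at least $Jm$ clear groups. The first $Jm$ of them, in order, form $J$ \emph{pages} of $m$ groups each.

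The pages are active in cyclic order, each for $N=\lceil G/(J\rho)\rceil$ jobs. The servers of the active page have boost $Jb$, and all other boosts are zero. The total boost is $mgJb\ge4\gamma n$. By \eqref{eq:paging}, $\Lambda\ge(\lambda+\gamma)n$ for large $n$.

\medskip\noindent\emph{Resources.}
The groups are determined by the codeword. Since $m/G\le1/J$ for large $n$, storing the active page takes
\[
\log_2\binom Gm\le G\,H_2(1/J)\le\frac{\eta n}2
\]
bits. The page number and the job counter take $O(\log n)$ bits. The total memory is therefore at most $\kappa n$ for large $n$.

To load a page, the dispatcher questions the groups in order until it has found $m$ clear ones. It starts after the last group of the previous page, or at the first group when a new cycle begins. A cycle has $JN$ jobs and at most $G$ questions, so $R(\mu)\le\rho$.

\medskip\noindent\emph{Delay.}
We apply Lemma~\ref{lem:queue}. Write $\chi_i=\nu_i/(\mu_i-\nu_i+\gamma\nu_i)$, and interpret $p_i/(z_i+\gamma p_i)$ as zero when $p_i=0$. There are three types of servers.
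\begin{enumerate}
\item If $i$ is in no page, take $\nu_i=p_i$ and $\beta_i=0$. Then $\chi_i\le p_i/(z_i+\gamma p_i)$.
\item If $i$ is in a page and $z_i\ge2Jb$, take $\nu_i=p_i+Jb$ and $\beta_i=0$. Then
\[
\chi_i\le\frac{p_i+z_i/2}{z_i/2+\gamma p_i}\le1+\frac{2p_i}{z_i+\gamma p_i}.
\]
\item If $i$ is in a page and $b\le z_i<2Jb$, take $\nu_i=p_i+b$ and $\beta_i=JbN$. This is valid because a page is active for at most $|\cK|/J+N$ jobs of any interval $\cK$. Here $\chi_i\le1/\gamma$.
\end{enumerate}
By property (iii), for large $n$ at most $65J\eta n/\sigma$ servers are of the third type. Also, $JN\le2G/\rho$ for large $n$. Hence
\[
\sum_i\beta_i\le\frac{65J\eta n}\sigma\cdot\frac{16\eta r}\sigma\cdot\frac{264\eta n}{\sigma\rho}=K'\,\frac{r\eta^3n^2}\rho,
\]
where $K'$ depends only on $\sigma$. The third type contributes at most $65Jn/(\sigma r)$ to $\sum_i\chi_i$. Using property (iv) for the other two types, and $r\ge\eps$, we get $\sum_i\chi_i\le C_\lambda n\ln(2/\eta)$. Lemma~\ref{lem:queue} now gives
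\[
d(\mu)\le\frac{2K'}{\lambda^2}\cdot\frac{\Phi(\kappa)}\rho+C_\lambda\ln\frac2\eta .
\]
In view of \eqref{eq:eta} and $\lambda\ge4\sigma$, this completes the proof of part (b).\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We run the policy with a random rate vector, and observe it during a random window. Subsection~\ref{sec:window} bounds what the dispatcher knows in that window. Subsections~\ref{sec:overload} and~\ref{sec:fluct} turn this into parts (a) and (b).

We write $\mathrm H$, $\mathrm h$, $\mathrm I$, and $\KL$ for entropy, differential entropy, mutual information, and relative entropy, all in nats, and use their standard properties \cite{CT}. We also write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\subsection{Information available in a window}\label{sec:window}

Let $V_i(t)$ be the remaining work at server $i$ at time $t$, and let $V(t)=\sum_iV_i(t)$.

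\begin{lemma}\label{lem:work}
For every policy and every $\mu\in\Sigma_n$,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E[V(s)]\,ds\le\lambda n\,d(\mu).
\]
\end{lemma}

\begin{proof}
If job $k$ waits for a time $w_k$ before service, it contributes $W_kw_k+W_k^2/(2\mu_{I_k})$ to the integral of $V$. Its size is independent of $(w_k,I_k,T_k)$, and $\E[W_k]=\E[W_k^2]/2=1$. Hence
\[
\int_0^t\E[V(s)]\,ds\le\sum_k\E\big[D_k\mathbf 1\{T_k\le t\}\big].
\]
Fix $\theta>1$. Since $D_k\le(W_1+\dots+W_k)/\min_i\mu_i$, the $k$-th term is at most $k\,\PP(T_k\le t)/\min_i\mu_i$. By the Chernoff bound, the terms with $k>\theta\lambda nt$ add up to $o(1)$ as $t\to\infty$. The sum of the remaining terms, divided by $t$, has limit superior at most $\theta\lambda n\,d(\mu)$. Now let $\theta\downarrow1$.
\end{proof}

Fix a policy with $c$ bits of memory, a window length $L>0$, and constants $\bar\rho,\bar d\in(0,\infty)$. Suppose that
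\begin{equation}\label{eq:good}
R(\mu)<\bar\rho\quad\text{and}\quad d(\mu)\le\bar d\qquad\text{on a set of volume at least }v>0 .
\end{equation}
By Lemma~\ref{lem:work}, and since $\lambda<1$, each $\mu$ in this set satisfies
\begin{equation}\label{eq:horizon}
\E\Big[\sum_{k:\,T_k\le t}\ell_k\Big]\le\bar\rho n(t-2L)\qquad\text{and}\qquad\int_0^t\E[V(s)]\,ds\le\bar dn(t-2L)
\end{equation}
for all large $t$. We can therefore fix one $t>2L$ for which \eqref{eq:horizon} holds on a set of volume at least $v/2$.

Let $X$ be uniform on that set, and let $\tau$ be uniform on $[0,t-2L]$. We take them independent of each other, and of the arrivals, sizes, and randomization variables. Run the policy with $\mu=X$, and call $(\tau,\tau+L]$ the \emph{window}. By \eqref{eq:horizon}, the expected number of bits charged in the window is at most $\bar\rho nL$, and
\begin{equation}\label{eq:V}
\E[V(\tau+u)]\le\bar dn\qquad\text{for all }u\in[0,2L].
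\end{equation}

Let $\Xi=(\tau,(T_k,U_k)_{k\ge1})$, let $M$ be the memory state at time $\tau$, and let $\mathbf Y$ be the list of reports in the window. The \emph{observations} $\cO=(\Xi,M,\mathbf Y)$ determine the destinations of all jobs in the window. Finally, let $\mathbf W=(W_k)_{k\ge1}$ and $X'=(X_1,\dots,X_{n-1})$.

\begin{lemma}\label{lem:info}
We have $\mathrm H(\mathbf Y\mid\Xi,M)\le\bar\rho nL\ln2$, and
\[
\mathrm h(X'\mid\cO)\ge\mathrm h(X'\mid\cO,\mathbf W)\ge n-\ln\frac{2e\sqrt n}v-(c+\bar\rho nL)\ln2 .
\]
\end{lemma}

\begin{proof}
Given $\Xi$ and $M$, the number of reports in the window is fixed, and each memory state is a function of the earlier reports. Applying \eqref{eq:kraft} to one report at a time shows that the total charge, as a function of $\mathbf Y$, satisfies Kraft's inequality. Its mean is therefore at least the conditional entropy of $\mathbf Y$ in bits. This proves the first claim.

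Since $X$ is independent of $(\Xi,\mathbf W)$,
\[
\mathrm I(X';\cO,\mathbf W)=\mathrm I(X';M,\mathbf Y\mid\Xi,\mathbf W)\le\mathrm H(M)+\mathrm H(\mathbf Y\mid\Xi,M)\le(c+\bar\rho nL)\ln2 .
\]
The projection of $\Sigma_n$ on the first $n-1$ coordinates has Lebesgue measure $n^{n-1}/(n-1)!\ge e^n/(e\sqrt n)$. Hence $\mathrm h(X')\ge n-\ln(2e\sqrt n/v)$, and the second claim follows.
\end{proof}

We will compare the dispatcher's errors with the two-sided exponential densities
\[
f_{A,B}(z)=\frac1{A+B}\exp\Big(-\frac{z^+}A-\frac{z^-}B\Big),\qquad A,B>0 .
\]
If a random vector $Z$ satisfies $\E\sum_iZ_i=\eps n$ and $\E\sum_iZ_i^-\le qn$, then $\E\sum_iZ_i^+\le(\eps+q)n$, and so
\begin{equation}\label{eq:cross}
\sum_{i<n}\E\big[-\ln f_{A,B}(Z_i)\big]\le(n-1)\ln(A+B)+n\Big(\frac{\eps+q}A+\frac qB\Big).
\end{equation}

\subsection{Overloaded servers below the threshold}\label{sec:overload}

Suppose that the set in part (a) has volume greater than $2^{-\delta n}$. Then \eqref{eq:good} holds with $v=2^{-\delta n}$, $\bar\rho=1.01\rho$, and $\bar d=\Phi(\kappa+\delta)/(19\rho)$. Let
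\[
\kappa_n=\frac{(\kappa+\delta)n+\log_2(2e\sqrt n)}{n-1},\qquad\rho_n=\frac{n\bar\rho}{n-1},\qquad r=2^{-\kappa_n},\qquad\eta=1-\frac\eps r .
\]
Since $\kappa_n\to\kappa+\delta<\kappa^*$, we have $\eta>0$ for large $n$. Choose the window length $L$ so that
\[
y\triangleq2^{-\kappa_n-\rho_nL}=r\Big(1-\frac\eta3\Big).
\]
Then $L\ge\eta/(3\rho_n\ln2)$, and Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:hlow}
\mathrm h(X'\mid\cO,\mathbf W)\ge n+(n-1)\ln y .
\end{equation}

Let $P_i$ be the work sent to server $i$ in the window, divided by $L$, and let $Z_i=X_i-P_i$. Then $\E\sum_iZ_i=\eps n$. Server $i$ completes at most $X_iL$ units of work in the window, so $V_i(\tau+L)\ge LZ_i^-$. By \eqref{eq:V}, we have $\E\sum_iZ_i^-\le qn$, with $q=\bar d/L$.

Let $s=\sqrt{\eps+q}+\sqrt q$, and apply \eqref{eq:cross} with $A=s\sqrt{\eps+q}$ and $B=s\sqrt q$. Its right-hand side equals $(n-1)\ln s^2+n$. The vector $P$ is a function of $(\cO,\mathbf W)$, and entropy is at most cross-entropy. Hence
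\[
\mathrm h(X'\mid\cO,\mathbf W)\le n+(n-1)\ln s^2 .
\]
Comparing with \eqref{eq:hlow}, we obtain $s^2\ge y$.

Now $2\sqrt q=s-\eps/s$, which is increasing in $s$, and $y-\eps=2r\eta/3>0$. Therefore
\[
q\ge\frac{(y-\eps)^2}{4y}\ge\frac{r\eta^2}9,\qquad\text{and so}\qquad\bar d=qL\ge\frac{\Phi(\kappa_n)}{27\rho_n\ln2}.
\]
After substituting the values of $\bar d$ and $\rho_n$, the parameter $\rho$ cancels, and we are left with
\[
\frac{\Phi(\kappa+\delta)}{19}\ge\frac{n-1}n\cdot\frac{\Phi(\kappa_n)}{1.01\cdot27\ln2}.
\]
Since $1.01\cdot27\ln2<19$ and $\Phi(\kappa_n)\to\Phi(\kappa+\delta)>0$, this fails for large $n$. Part (a) follows.

\subsection{Nearly critical servers at the threshold}\label{sec:fluct}

We use two elementary inequalities.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(i)] If $F\ge0$ and $\E_\QQ[F^2]<\infty$, then
\[
\E_\PP[F]\ge\E_\QQ[F]-\sqrt{2\,\KL(\PP\|\QQ)\,\E_\QQ[F^2]}.
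\]
\item[(ii)] If $\Gamma_a$ is a sum of $a\ge0$ independent exponential variables of mean one, and $y\ge1$, then
\[
\E\big[(\Gamma_a-y)^+\big]\ge\frac{a-y}2+\frac{\sqrt y}{12}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $\theta>0$, the variational formula for relative entropy, and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, give
\[
-\theta\,\E_\PP[F]\le\KL(\PP\|\QQ)+\ln\E_\QQ\big[e^{-\theta F}\big]\le\KL(\PP\|\QQ)-\theta\,\E_\QQ[F]+\frac{\theta^2}2\E_\QQ[F^2].
\]
Optimizing over $\theta$ proves (i).

For (ii), it suffices to show that $\E|\Gamma_a-y|\ge\sqrt y/6$. If $a\le y/2$, this mean is at least $y-a\ge\sqrt y/2$. Otherwise $a\ge1$, and the density of $\Gamma_a$ is at most $1/\sqrt a$ by Stirling's formula. Then $\PP(|\Gamma_a-y|>t)\ge1-2t/\sqrt a$, and the mean is at least $\sqrt a/4\ge\sqrt y/6$.
\end{proof}

Consider a policy as in part (b), and let $\bar d=\sup_\mu d(\mu)$. Taking all rates equal to one shows that $\bar d\ge1$. It is therefore enough to prove that
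\begin{equation}\label{eq:goal}
\bar d\ge c_\lambda\ln L-C_\lambda,\qquad\text{where }L\triangleq\omega^{-1/3},
\end{equation}
whenever $L$ exceeds a constant that depends only on $\lambda$. We may also assume that $\bar d\le\sqrt L$.

Apply the construction of Subsection~\ref{sec:window} with this $L$, with $v=1$, and with $\bar\rho=2\omega$. This time, let $N_i$ be the \emph{number} of jobs sent to server $i$ in the window, and let $P_i=N_i/L$ and $Z_i=X_i-P_i$. The vector $P$ is a function of $\cO$. Let $J$ be uniform on $\{1,\dots,n-1\}$, and independent of everything else.

\medskip\noindent\textbf{Step 1: the spare capacity is almost exponential.}
The work sent to server $i$ in the window differs from $N_i$ by a sum of martingale differences, with second moment $\E[N_i]$. The mean absolute values of these differences add up to at most $\sum_i\sqrt{\E[N_i]}\le n\sqrt L$. Arguing as in Subsection~\ref{sec:overload}, we get
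\[
\E\sum_iZ_i=\eps n\qquad\text{and}\qquad\E\sum_iZ_i^-\le\frac{(\bar d+\sqrt L)n}L\le qn,\qquad\text{where }q\triangleq\frac2{\sqrt L}.
\]

Let $B=L^{-1/4}$ and $f=f_{\eps,B}$. The mean relative entropy of the law of $Z_i$ given $\cO$, with respect to $f$, equals $\E[-\ln f(Z_i)]-\mathrm h(X_i\mid\cO)$. We sum this over $i<n$, and use \eqref{eq:cross}, the subadditivity of entropy, and Lemma~\ref{lem:info}. The sum is at most
\[
n\Big[\ln\Big(1+\frac B\eps\Big)+\frac q\eps+\frac qB+\omega+2\omega L\Big]+O(\ln n)\le C_\lambda nL^{-1/4}
\]
for large $n$. By the data processing inequality,
\begin{equation}\label{eq:KL1}
\KL\big(\mathrm{law}(P_J,Z_J)\,\big\|\,\mathrm{law}(P_J)\otimes f\big)\le C_\lambda L^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 2: many busy servers have little spare capacity.}
Let $J'$ be independent and uniform on $\{1,\dots,n\}$. Under the uniform distribution on $\Sigma_n$, each coordinate has second moment at most $2$. Since $X$ is uniform on a set of volume at least $1/2$, we have $\E[X_{J'}^2]\le4$. Using $P_i\le X_i+Z_i^-$ and the Cauchy--Schwarz inequality,
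\[
\lambda=\E[P_{J'}]\le\frac\lambda2+q+2\sqrt{\PP(P_{J'}\ge\lambda/2)}.
\]
For large $L$ we have $q\le\lambda/4$, and so $\PP(P_{J'}\ge\lambda/2)\ge\lambda^2/64$. Let $\bar p=128/\lambda$. By Markov's inequality, $\PP(P_{J'}>\bar p)\le\lambda^2/128$. Thus, for large $n$,
\[
\PP\big(\lambda/2\le P_J\le\bar p\big)\ge\frac{\lambda^2}{128}-\frac1n\ge c_\lambda .
\]
Define
\[
\varphi(p,z)=\begin{cases}1/z,&\text{if }\lambda/2\le p\le\bar p\text{ and }L^{-1/4}\le z\le\lambda/24,\\0,&\text{otherwise.}\end{cases}
\]
Under $\mathrm{law}(P_J)\otimes f$, this function has mean at least $c_\lambda\ln L-C_\lambda$, and second moment at most $L^{1/4}/\eps$. By \eqref{eq:KL1} and Lemma~\ref{lem:tools}(i),
\begin{equation}\label{eq:phi}
\E[\varphi(P_J,Z_J)]\ge c_\lambda\ln L-C_\lambda .
\end{equation}

\medskip\noindent\textbf{Step 3: the routing is almost independent of the job sizes.}
Give each server $i$ its own sequence $\mathbf W^i$ of i.i.d.\ exponential variables of mean one. Let the $j$-th job sent to server $i$ after time $\tau$ take the $j$-th entry of $\mathbf W^i$ as its size. Because a destination is chosen before the size of the job is revealed, this construction does not change the law of the system.

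The sequences $\mathbf W^i$ are independent of each other and of $(X,\Xi,M)$. By Lemma~\ref{lem:info},
\[
\sum_i\mathrm I(\mathbf W^i;X,\cO)\le\mathrm I(\mathbf W^1,\dots,\mathbf W^n;\mathbf Y\mid X,\Xi,M)\le\mathrm H(\mathbf Y\mid\Xi,M)\le2\omega nL .
\]
Let $\PP_0$ be the law of $(J,X,\cO,\mathbf W^J)$. Let $\QQ$ be the law obtained by replacing $\mathbf W^J$ with an independent copy. Then
\begin{equation}\label{eq:KL2}
\KL(\PP_0\|\QQ)=\frac1{n-1}\sum_{i<n}\mathrm I(\mathbf W^i;X,\cO)\le4\omega L=\frac4{L^2}.
\end{equation}

Consider an auxiliary server of rate $X_J$, which is empty at time $\tau$ and receives only the jobs sent to server $J$ in the window. Let $\widetilde V(u)$ be its workload at time $\tau+u$, and define the following function of $(J,X,\cO,\mathbf W^J)$:
\[
F=\mathbf 1\{P_J\le\bar p\}\cdot\frac1L\int_0^{2L}\widetilde V(u)\,du .
\]
Since $\widetilde V(u)\le V_J(\tau+u)$, Equation~\eqref{eq:V} gives $\E_{\PP_0}[F]\le4\bar d$. Also, $F$ is at most twice the sum of the first $\lfloor\bar pL\rfloor$ entries of $\mathbf W^J$, so $\E_\QQ[F^2]\le C_\lambda L^2$. By \eqref{eq:KL2} and Lemma~\ref{lem:tools}(i),
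\begin{equation}\label{eq:F}
4\bar d\ge\E_\QQ[F]-C_\lambda .
\end{equation}

\medskip\noindent\textbf{Step 4: little spare capacity forces a long queue.}
We work under $\QQ$, and condition on a value of $(J,X,\cO)$ with $\varphi(P_J,Z_J)>0$. The auxiliary server then has deterministic arrival times, and i.i.d.\ exponential job sizes. Write $p=P_J$, $z=Z_J$, and $x=X_J=p+z$, and let
\[
w=\frac x{144z^2}.
\]
Since $x\ge\lambda/2\ge12z$, we have $xw\ge1$. Since $x\le\bar p+1$ and $z\ge L^{-1/4}$, we have $w\le C_\lambda\sqrt L$, which is at most $L$ for large $L$.

Let $a(u)$ be the number of arrivals to the auxiliary server in $(\tau+u-w,\tau+u]$. Then $\int_0^{L+w}a(u)\,du=pLw$. The workload $\widetilde V(u)$ is nonnegative, and is at least the total size of these $a(u)$ jobs minus $xw$. By Lemma~\ref{lem:tools}(ii),
\begin{align*}
\E_\QQ[F\mid J,X,\cO]&\ge\frac1L\int_0^{L+w}\Big(\frac{a(u)-xw}2+\frac{\sqrt{xw}}{12}\Big)du\\
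&\ge-\frac{zw}2-\frac{xw^2}{2L}+\frac{\sqrt{xw}}{12}\\
&=\frac x{288z}-\frac{xw^2}{2L}\ \ge\ \frac\lambda{576}\,\varphi(p,z)-C_\lambda .
\end{align*}
The resulting bound also holds when $\varphi(P_J,Z_J)=0$, because $F\ge0$. The law of $(J,X,\cO)$ is the same under $\QQ$ and $\PP_0$. Taking expectations, and using \eqref{eq:phi} and \eqref{eq:F}, we obtain \eqref{eq:goal}. This proves part (b).\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

If $\kappa<\kappa^*$, choose $\delta>0$ so small that $\Phi(\kappa+\delta)/19\ge\Phi(\kappa)/20$. Theorem~\ref{thm:lower}(a) then gives
\begin{equation}\label{eq:twenty}
D_n^*(\kappa,\rho)\ge\frac{\Phi(\kappa)}{20\rho}
\end{equation}
for large $n$. Together with Theorem~\ref{thm:upper}(b), this proves the second assertion.

By \eqref{eq:eta}, for $0<\kappa<\kappa^*$ we have $c_\lambda(\kappa^*-\kappa)^3\le\Phi(\kappa)\le(\kappa^*-\kappa)^3$. Hence \eqref{eq:twenty} accounts for the first term of $\Psi$. Theorem~\ref{thm:lower}(b), with $\omega=|\kappa-\kappa^*|+\rho$, accounts for the second. Thus $D_n^*\ge c_\lambda\Psi$.

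For the upper bound, let $\theta=\kappa^*\rho^{1/3}/2$. Note that $\theta<\kappa^*$ and $\rho\le C_\lambda\theta$. If $|\kappa-\kappa^*|\ge\theta$, then $|\kappa-\kappa^*|+\rho\le C_\lambda|\kappa-\kappa^*|$, and Theorem~\ref{thm:upper} gives $D_n^*\le C_\lambda\Psi$ directly.

If $|\kappa-\kappa^*|<\theta$, we use only $\kappa^*-\theta$ bits per server. Theorem~\ref{thm:upper}(b) then gives
\[
D_n^*(\kappa,\rho)\le C_\lambda\Big(\frac{\theta^3}\rho+\ln\Big(2+\frac1\theta\Big)\Big)\le C_\lambda\ln\Big(2+\frac1\theta\Big).
\]
Since $|\kappa-\kappa^*|+\rho\le C_\lambda\theta$, this is again at most $C_\lambda\Psi$.\qed

\end{document}
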